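\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\def\S{\mathbb{S}}
\def\X{\mathbb{X}}
\def\Y{\mathbb{Y}}
\def\Z{\mathbb{Z}}
\def\A{\mathbb{A}}
\def\B{\mathbb{B}}
\def\U{\mathbb{U}}
\def\V{\mathbb{V}}
\def\W{\mathbb{W}}
\def\M{\mathbb{M}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\K{\mathcal{K}}
\def\R{\mathcal{R}}
\def\val{\mathop{\rm val}}
\def\eps{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent\underline{#1.}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Semi-Uniform Feller Kernels and the Value of\\ Zero-Sum Stochastic Games with Private Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
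\maketitle

\begin{abstract}
This paper proves minimax theorems for zero-sum stochastic games on Borel spaces in which the state is hidden and each player has private observations. The joint law of the observations may be singular. If the transition kernel is semi-uniform Feller for the minimizer alone, and the one-step cost is nonnegative and $\mathbb{K}$-inf-compact, then the total-cost game has a value and the minimizer has an optimal strategy. Conversely, every weakly continuous kernel that is not semi-uniform Feller, when used as a sensor by both players, produces a two-stage game with compact action sets, a bounded continuous cost, and no value. If the kernel is semi-uniform Feller for both players, the action sets are compact, and the cost is bounded and continuous, then finite-horizon and discounted games have a value even when actions from a continuum are observed exactly. This value is weakly continuous in the law of the state and the players' belief hierarchies. It is approximated by values of one-stage games with finitely many actions, uniformly over compact sets of priors and over all initial private information.

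\noindent\textbf{Keywords} Semi-uniform Feller kernel; zero-sum stochastic game; incomplete information; minimax theorem; belief hierarchy.

\noindent\textbf{AMS(2020) subject classification:} Primary 91A15, Secondary 60B10, 90C40, 91A27
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is concerned with the existence of the value in two-person zero-sum stochastic games with a hidden state and private observations. The sets of states, observations, and actions are \emph{Borel spaces}, that is, Borel subsets of Polish spaces. We show that semi-uniform Feller continuity, introduced by Feinberg, Kasyanov, and Zgurovsky \cite{SUF}, yields minimax theorems for such games. We also show that, among weakly continuous sensors, it characterizes those for which a minimax theorem always holds.

Semi-uniform Feller kernels were designed for problems with one decision maker. Such a problem reduces to a Markov decision process whose states are posterior distributions. Semi-uniform Feller continuity makes this process weakly continuous, and under standard conditions on costs this gives optimal policies, optimality equations, and convergence of value iterations \cite{FKZ16,FKZ22,KSY}. When an adversary has different observations, the posterior distribution of the state is no longer a sufficient statistic. A more basic question then comes first: are the upper and lower values equal?

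The answer is known in several cases. The general theory of Mertens, Sorin, and Zamir \cite{MSZ}, which includes a recursive formula on the belief hierarchies of \cite{MZ}, is developed mainly for finite sets of actions and signals. One-stage games with general private information are treated in \cite{MS,HY}. Games in which the players share their observations are studied in \cite{GMS}, and finite games with one fully informed player are studied in \cite{HBKK}. For multistage games with continua of private signals, there are existence theorems for approximate or exact equilibria, which do not require the game to be zero-sum; see Myerson and Reny \cite{MR} and Greinecker, Meier, and Podczeck \cite{GMP}. They rest on dynamic versions of the condition of Milgrom and Weber \cite{MW} that signals have a joint density with respect to a product measure. Some such restriction is needed for nonzero-sum games, since otherwise even a one-stage game may have no approximate equilibria \cite{ST}. Nested information is another restriction that suffices for one stage \cite{JLS}.

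We assume neither joint densities nor nested information. A semi-uniform Feller kernel is weakly continuous in one coordinate and continuous in total variation in the other. We place the opponent's observation, together with the hidden state, in the weak coordinate. This gives a separate condition for each player, and leads to three results.
\begin{itemize}
\item The condition for the minimizer alone implies that the total-cost game has a value and that the minimizer has an optimal strategy, provided that the cost is nonnegative and $\mathbb{K}$-inf-compact (Theorem~\ref{th:one}). Action sets need not be compact, and costs need not be bounded.
\item A weakly continuous kernel is semi-uniform Feller if and only if there is a value in every two-stage game, with compact action sets and bounded continuous costs, in which both players use the kernel as a sensor (Theorem~\ref{th:conv}).
\item Exact observation of the opponent's action from a continuum is not continuous in total variation. It can nevertheless be added if the condition holds for both players, the action sets are compact, and the cost is bounded and continuous. Finite-horizon and discounted games then have a value, which satisfies the optimality equation and is continuous with respect to belief hierarchies (Theorems~\ref{th:two} and~\ref{th:belief}).
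\end{itemize}

Several ideas in the proofs are borrowed. Describing a strategy by its law under reference observations follows the wide-sense controls of Fleming and Pardoux \cite{FP} and the sequence form of von Stengel \cite{vS}. The last step in the proof of Theorem~\ref{th:one} is the usual argument for a minimax theorem with one compact strategy set; cf.\ Fan \cite{Fan}. The counterexample encodes the game of naming the larger integer; see Wald \cite{Wald}. The proofs of Theorems~\ref{th:two} and~\ref{th:belief} use the multiplicative weights proof of the minimax theorem by Freund and Schapire \cite{FS}. Here it serves to find one finite partition of the observation space that is nearly sufficient whatever the players already know.

For a Borel space $\S$, let $\P(\S)$ be the space of probability measures on $\S$ with the topology of weak convergence. The total variation norm of a signed measure $m$ is $\|m\|=\sup_{|e|\le1}\int e\,dm$, where $e$ ranges over Borel functions. For a stochastic kernel $\Psi$ on $\S_1\times\S_2$ given $\S_3$ and a bounded Borel function $f$ on $\S_1$, define a signed measure on $\S_2$ by
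\[
\Psi_f(E|s):=\int_{\S_1\times E}f(s_1)\,\Psi(ds_1,ds_2|s),\qquad s\in\S_3.
\]

\begin{definition}[\cite{SUF}]\label{def:suf}
The kernel $\Psi$ is \emph{semi-uniform Feller} if the map $s\mapsto\Psi_f(\cdot|s)$ is continuous in total variation for every bounded continuous $f$.
\end{definition}

We use two facts from \cite{SUF}. First, a semi-uniform Feller kernel is weakly continuous. Second, by \cite[Theorem~5]{SUF}, if $\Psi$ is semi-uniform Feller and $Q$ is a weakly continuous kernel on $\S_3$ given $\S_4$, then
\begin{equation}\label{eq:int}
s_4\mapsto\int_{\S_3}\Psi(\cdot|s)\,Q(ds|s_4)\quad\mbox{is semi-uniform Feller.}
\end{equation}

Section~\ref{sec:value} describes the model and states Theorems~\ref{th:one} and~\ref{th:conv}. Section~\ref{sec:ann} states Theorems~\ref{th:two} and~\ref{th:belief}. Section~\ref{sec:appl} verifies the assumptions for common models of observations. The four theorems are proved in Section~\ref{sec:proofs}.

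\section{Existence of the Value and Its Converse}\label{sec:value}

Let $\X,\Y,\Z,\A,\B$ be nonempty Borel spaces. Here $\X$ is the set of hidden states, $\Y$ and $\A$ are the sets of observations and actions of Player~1, and $\Z$ and $\B$ are those of Player~2. Let $P$ be a stochastic kernel on $\X\times\Y\times\Z$ given $\X\times\A\times\B$, let $c$ be a Borel one-step cost on $\X\times\A\times\B$, and let $\alpha\in(0,1]$.

An \emph{information structure} on $\X$ is a probability measure $\mu$ on $\X\times\U\times\V$, where $\U$ and $\V$ are arbitrary Borel spaces. Its marginal on $\X$ is its \emph{prior}. The game starts with a draw of $(x_0,u,v)$ from $\mu$. Player~1 learns the \emph{type} $u$, and Player~2 learns the type $v$. At stage $t=0,1,\ldots$ the players simultaneously choose $a_t$ and $b_t$, and then $(x_{t+1},y_{t+1},z_{t+1})$ is drawn from $P(\cdot|x_t,a_t,b_t)$. Strategies $\pi$ and $\sigma$ are sequences of stochastic kernels $\pi_t(da_t|h^1_t)$ and $\sigma_t(db_t|h^2_t)$, where
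\[
h^1_t=(u,a_0,y_1,\ldots,a_{t-1},y_t),\qquad h^2_t=(v,b_0,z_1,\ldots,b_{t-1},z_t).
\]
The players have perfect recall. Hence every strategy is equivalent to a mixture of deterministic strategies, and every mixture of strategies is equivalent to a strategy \cite{Au}.

For a horizon $T\le\infty$, Player~1 minimizes and Player~2 maximizes
\[
C_T(\mu,\pi,\sigma):=\E^{\pi,\sigma}_\mu\sum_{0\le t<T}\alpha^tc(x_t,a_t,b_t).
\]
The game \emph{has a value} $C_T^*(\mu)$ if $\inf_\pi\sup_\sigma C_T=\sup_\sigma\inf_\pi C_T$. A strategy $\pi$ is $\eps$-optimal if $\sup_\sigma C_T(\mu,\pi,\sigma)\le C_T^*(\mu)+\eps$, and optimal if this holds with $\eps=0$. The definitions for Player~2 are symmetric.

\begin{definition}\label{def:player}
The kernel $P$ is \emph{semi-uniform Feller for Player~1} if it satisfies Definition~\ref{def:suf} with $\S_1=\X\times\Z$ and $\S_2=\Y$. It is \emph{semi-uniform Feller for Player~2} if it does so with $\S_1=\X\times\Y$ and $\S_2=\Z$.
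\end{definition}

A cost $c$ with values in $[0,+\infty]$ is \emph{$\mathbb{K}$-inf-compact} (in the action of Player~1) if the set $\{(x,a,b):(x,b)\in K,\ c(x,a,b)\le\gamma\}$ is compact for all compact $K\subset\X\times\B$ and all real $\gamma$. For compact $\A$ this means that $c$ is lower semi-continuous. A kernel $\sigma_t$ is \emph{simple} if it is concentrated on a finite set of actions, the same for all histories, and the probability of each of these actions is continuous in $h^2_t$. A strategy is simple if all its kernels are.

\begin{theorem}\label{th:one}
Let $P$ be semi-uniform Feller for Player~1, and let $c$ be nonnegative and $\mathbb{K}$-inf-compact. Then, for every information structure $\mu$ and every $T\le\infty$:
\begin{itemize}
\item[{\rm(i)}] the game has a value $C^*_T(\mu)\in[0,+\infty]$, and Player~1 has an optimal strategy;
\item[{\rm(ii)}] for each real $\gamma<C_T^*(\mu)$ there is a finite mixture $\sigma$ of simple strategies such that $C_T(\mu,\pi,\sigma)>\gamma$ for all $\pi$;
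\item[{\rm(iii)}] $C_N^*(\mu)\uparrow C^*_\infty(\mu)$ as $N\to\infty$.
\end{itemize}
\end{theorem}

When $\B$ and $\Z$ are singletons, Theorem~\ref{th:one} gives the existence of optimal policies and the convergence of finite-horizon values that are known from \cite{FKZ22}.

\begin{assumption}\label{as:two}
The kernel $P$ is semi-uniform Feller for each of the two players, $\A$ and $\B$ are compact, $c$ is bounded and continuous, and either $T<\infty$ or $\alpha<1$.
\end{assumption}

\begin{corollary}\label{cor:saddle}
Under Assumption~\ref{as:two}, for every information structure the game has a value and both players have optimal strategies.
\end{corollary}
\pf{Proof} Apply Theorem~\ref{th:one} to the cost $c+\sup|c|$. Then interchange the players and apply it to $\sup|c|-c$. \eop

We now turn to the converse. Let $\Psi$ be a weakly continuous kernel on $\S_1\times\S_2$ given $\S_3$. A \emph{game with sensor $\Psi$} has $\X=\W\times\S_1\times\S_1$ for some Borel space $\W$, has $\Y=\Z=\S_2$, and has transitions of the following form. First, $w\in\W$ is drawn from a weakly continuous kernel $Q(\cdot|x,a,b)$. Then $(s_1,y)$ and $(\tilde s_1,z)$ are drawn independently from $\Psi(\cdot|\phi(w))$ and $\Psi(\cdot|\tilde\phi(w))$, where $\phi,\tilde\phi:\W\to\S_3$ are continuous. The next state is $(w,s_1,\tilde s_1)$.

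\begin{theorem}\label{th:conv}
For a weakly continuous kernel $\Psi$, conditions {\rm(a)--(c)} are equivalent:
\begin{itemize}
\item[{\rm(a)}] $\Psi$ is semi-uniform Feller;
\item[{\rm(b)}] every finite-horizon game with sensor $\Psi$, compact action sets, and a bounded continuous cost has a value and optimal strategies for both players;
\item[{\rm(c)}] every such game with $T=2$ and a known initial state has a value.
\end{itemize}
\end{theorem}

Theorem~\ref{th:conv} characterizes sensors. An individual game may have a value for other reasons, for example because its cost is constant.

\begin{example}\label{ex:set}{\rm
Let $\S_1$ be a singleton, $\S_2=[0,1]$, and $\S_3=\{1,2,\ldots,\infty\}$. Let $\Psi(\cdot|k)$ have density $1+\frac12\sin(2\pi ky)$ for $k<\infty$ and density $1$ for $k=\infty$. This kernel is setwise continuous, but it is not continuous in total variation. By Theorem~\ref{th:conv}, the value may fail to exist even when the observations are conditionally independent, are setwise continuous in the state, and have densities between $1/2$ and $3/2$.}
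\end{example}

\section{Announced Actions and Belief Hierarchies}\label{sec:ann}

Let $\A=\A'\times\A''$ and $\B=\B'\times\B''$, and write $a=(a',a'')$ and $b=(b',b'')$. In the \emph{game with announcements}, the components $a'_t$ and $b'_t$ become public after stage $t$. Thus Player~1 receives $(b'_t,y_{t+1})$, and Player~2 receives $(a'_t,z_{t+1})$. If $\A''$ and $\B''$ are singletons, actions are perfectly monitored. If $\A'$ and $\B'$ are singletons, we obtain the model of Section~\ref{sec:value}. Assumption~\ref{as:two} continues to refer to $P$, which does not include the announcements.

A \emph{matrix} on a Borel space $\S$ is a bounded function $g(s,i,j)$ that is continuous in $s\in\S$, where the row $i$ and the column $j$ range over finite sets $I$ and $J$. For an information structure $\mu$ on $\S$, put
\[
\val(g,\mu):=\min_p\max_q\int\sum_{i,j}g(s,i,j)\,p_i(u)\,q_j(v)\,\mu(ds,du,dv),
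\]
where $p:\U\to\P(I)$ and $q:\V\to\P(J)$ are Borel \emph{rules}. By Corollary~\ref{cor:saddle} with $T=1$, this one-stage game has a value and optimal rules.

A \emph{tree} of depth $N\ge1$ for Player~1 consists of an action and a Borel map from $\B'\times\Y$ to a finite set of trees of depth $N-1$. The tree of depth $0$ repeats a fixed action forever. A tree is therefore a deterministic strategy that ignores the type and distinguishes finitely many classes of histories. Trees for Player~2 are defined in the same way.

\begin{theorem}\label{th:two}
Let Assumption~\ref{as:two} hold. Then the game with announcements has a value $C^*_T(\mu)$ for every information structure $\mu$. Moreover, for each compact $\K\subset\P(\X)$ and each $\eps>0$, there are a matrix $g$ on $\X$ and a finite set of trees for each player such that, for all information structures $\mu$ with prior in $\K$:
\begin{itemize}
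\item[{\rm(i)}] $|C^*_T(\mu)-\val(g,\mu)|\le\eps$;
\item[{\rm(ii)}] each player has an $\eps$-optimal strategy that draws one of these trees at the start, with probabilities depending on the player's type, and then follows it.
\end{itemize}
\end{theorem}

The matrix and the trees depend neither on the type spaces nor on the correlation between types. With a single column, $\val(g,\mu)$ is the expected minimum of finitely many linear functions of the posterior. Statement (i) is thus a two-player counterpart of the piecewise linear value functions of Smallwood and Sondik \cite{SS}.

For two players, the role of the posterior is played by belief hierarchies \cite{MZ}. Let $\M_0$ be a singleton, and let $\M_{n+1}=\M_n\times\P(\X\times\M_n)$. Given $\mu$, let $\beta^1_0$ and $\beta^2_0$ be constant, and define $\M_{n+1}$-valued random variables
\[
\beta^1_{n+1}:=\big(\beta^1_n,\ {\rm Law}(x_0,\beta^2_n\,|\,u)\big),\qquad
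\beta^2_{n+1}:=\big(\beta^2_n,\ {\rm Law}(x_0,\beta^1_n\,|\,v)\big).
\]
Let $\Theta(\mu)$ be the law of $\big(x_0,(\beta^1_n)_n,(\beta^2_n)_n\big)$, where sequence spaces carry the product topology.

For stochastic kernels $p(da|u)$ and $q(db|v)$ used at stage $0$, let $c(\mu,p,q)$ be the expected cost of this stage. Let $\mu^{p,q}$ be the resulting information structure, with state $x_1$ and types $(u,a_0,b_0',y_1)$ and $(v,b_0,a_0',z_1)$.

\begin{theorem}\label{th:belief}
Under Assumption~\ref{as:two}, the value of the game with announcements has the following properties:
\begin{itemize}
\item[{\rm(i)}] if $\Theta(\mu^{(k)})\to\Theta(\mu)$ weakly, then $C_T^*(\mu^{(k)})\to C_T^*(\mu)$; in particular, $C^*_T(\mu)$ depends only on $\Theta(\mu)$;
\item[{\rm(ii)}] for $T\ge1$, with $C_0^*=0$ and $\infty-1=\infty$,
\[
C_T^*(\mu)=\inf_p\sup_q\big\{c(\mu,p,q)+\alpha C^*_{T-1}(\mu^{p,q})\big\}
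=\sup_q\inf_p\big\{c(\mu,p,q)+\alpha C^*_{T-1}(\mu^{p,q})\big\}.
\]
\end{itemize}
\end{theorem}

By the tower property, $\Theta(\mu)$ is itself an information structure with the same hierarchies as $\mu$. Hence (ii) is an optimality equation whose state variable is $\Theta(\mu)$. For finite models these conclusions are classical; see \cite[Chapters~III and IV]{MSZ}.

\begin{remark}{\rm
Theorem~\ref{th:two} provides only $\eps$-optimal strategies. We do not know whether optimal strategies always exist when a continuum of actions is announced, or whether in that case the value exists under the condition for one player.}
\end{remark}

\section{Applications to Models of Observations}\label{sec:appl}

\noindent\textbf{Correlated additive noise.} Let $x_{t+1}$ be drawn from a weakly continuous kernel given $(x_t,a_t,b_t)$. Put $w=(x_{t+1},a_t,b_t)$, and let
\[
y_{t+1}=G_1(w)+\xi,\qquad z_{t+1}=G_2(w)+\eta .
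\]
Here $G_1$ and $G_2$ are continuous maps to Euclidean spaces, and $(\xi,\eta)$ is drawn afresh at each stage from an arbitrary joint law. If $\xi$ has a Lebesgue density $\varrho$, then $P$ is semi-uniform Feller for Player~1. Indeed, given $w$, the measure in Definition~\ref{def:suf} has as its density the translate by $G_1(w)$ of the function
\[
\varrho(\cdot)\,\E\big[f(x_{t+1},G_2(w)+\eta)\,\big|\,\xi=\cdot\,\big].
\]
This density is $L^1$-continuous in $w$, by dominated convergence and continuity of translations, and \eqref{eq:int} applies. If $\eta$ also has a density, the condition holds for both players. The case of a common disturbance $\xi=\eta$ is included. In that case $y_{t+1}-z_{t+1}=G_1(w)-G_2(w)$, so the joint laws of the observations for different values of $G_1(w)-G_2(w)$ are mutually singular.

\medskip\noindent\textbf{Arbitrary sensors of a noisy state.} Let the law of $x_{t+1}$ be continuous in total variation in $(x_t,a_t,b_t)$, and let $(y_{t+1},z_{t+1})$ be drawn from an arbitrary kernel given $x_{t+1}$. Then $P$ is continuous in total variation, and so it is semi-uniform Feller for both players.

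\medskip\noindent\textbf{An informed adversary.} Let the kernel of $(x_{t+1},y_{t+1})$ given $(x_t,a_t,b_t)$ be semi-uniform Feller, as in \cite{FKZ22}. Let $z_{t+1}$ be any continuous function of these five variables, possibly the list of all of them. By Lemma~\ref{lem:dens}(ii) below, $P$ is semi-uniform Feller for Player~1. Thus, for nonnegative $\mathbb{K}$-inf-compact costs, a controller with incomplete information has a minimax policy against an adversary who sees the state and the controller's past observations and actions. The same lemma allows copies of $y_t$ and $z_t$ to be added to the hidden state. This covers models in which $P$ and $c$ depend on the current observations.

\medskip\noindent\textbf{Incomplete information on both sides.} Let the state be constant, let $\Y$ and $\Z$ be singletons, and let all actions be announced. Theorems~\ref{th:two} and~\ref{th:belief} then apply to finitely repeated and discounted games of the kind studied by Aumann and Maschler \cite{AM}, with compact action sets, bounded continuous costs, and arbitrarily correlated types from Borel spaces.

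\section{Proofs of Theorems \ref{th:one}--\ref{th:belief}}\label{sec:proofs}

We start with two lemmas about kernels.

\begin{lemma}\label{lem:dens}
Let $\Psi$ be a semi-uniform Feller kernel on $\S_1\times\S_2$ given $\S_3$.
\begin{itemize}
\item[{\rm(i)}] There is $\nu\in\P(\S_2)$ such that $\Psi_1(\cdot|s)\ll\nu$ for all $s$. For bounded Borel $f$, the measures $\Psi_f(\cdot|s)$ have a jointly Borel density $m_f(s,\cdot)$ with respect to $\nu$. If $f$ is continuous, then so is the map $s\mapsto m_f(s,\cdot)\in L^1(\nu)$.
\item[{\rm(ii)}] The kernel remains semi-uniform Feller if its first output $s_1$ is replaced with a continuous function of $(s_1,s_2,s)$.
\item[{\rm(iii)}] Let $P$ be semi-uniform Feller for both players, and take $\Psi=P$ with $\S_2=\Y$. Then the continuity in {\rm(i)} also holds for functions $f(x){\bf 1}_D(z)$, where $f$ is bounded and continuous and $D\subset\Z$ is Borel.
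\end{itemize}
\end{lemma}
\pf{Proof} (i) Take $\nu=\sum_k2^{-k}\Psi_1(\cdot|s^{(k)})$, where $\{s^{(k)}\}$ is dense in $\S_3$. Since $\Psi_1$ is continuous in total variation, each $\nu$-null set is null for every $s$. The remaining claims follow from the Radon--Nikodym theorem with a parameter and Definition~\ref{def:suf}.

(ii) Let $f$ be bounded and continuous on $\S_1\times\S_2\times\S_3$, and let $s^{(n)}\to s$. Choose a finite sum $\tilde f=\sum_kf_k(s_1)e_k(s_2)$ of products of bounded continuous functions such that $\int|f(\cdot,\cdot,s)-\tilde f|\,d\Psi(\cdot|s)<\eps$. By weak continuity of $\Psi$, this inequality also holds with $s^{(n)}$ in place of $s$ for large $n$. The measure on $\S_2$ corresponding to $\tilde f$ is $\sum_ke_k\Psi_{f_k}$, which is continuous in total variation. Since $\eps$ is arbitrary, the measure corresponding to $f$ is continuous in total variation too.

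(iii) Let $s^{(n)}\to s$. Choose a continuous $\chi:\Z\to[0,1]$ with $\int|\chi-{\bf1}_D|\,dP(\cdot|s)<\eps$. The marginal of $P$ on $\Z$ is continuous in total variation, so this inequality holds at $s^{(n)}$ for large $n$. Apply (i) to $f(x)\chi(z)$ and let $\eps\to0$. \eop

Let $\Psi$ and $\nu$ be as in Lemma~\ref{lem:dens}. Consider a law $\lambda$ of a quadruple $(w,s,y,r)$, where $s\in\S_3$, $y\in\S_2$, and $w$ and $r$ belong to Borel spaces. Call $\lambda$ a \emph{reference law} if $y$ has distribution $\nu$ and is independent of $(w,s)$. Define a law $\lambda*\Psi$ of $(w,s_1,r)$ as follows: draw $(w,s)$ from its marginal under $\lambda$, then $(s_1,y)$ from $\Psi(\cdot|s)$, and then $r$ from $\lambda(dr|w,s,y)$. Equivalently, for bounded Borel functions $e,f,g$,
\begin{equation}\label{eq:star}
\int e(w)f(s_1)g(r)\,d(\lambda*\Psi)=\int e(w)\,m_f(s,y)\,g(r)\,d\lambda .
\end{equation}
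This definition uses only domination by $\nu$, and $\lambda*\Psi$ is affine in $\lambda$.

\begin{lemma}\label{lem:star}
If $\Psi$ is semi-uniform Feller and reference laws $\lambda^{(n)}$ converge weakly to a reference law $\lambda$, then $\lambda^{(n)}*\Psi\to\lambda*\Psi$ weakly.
\end{lemma}
\pf{Proof} Products of bounded continuous functions determine weak convergence on a product of separable metric spaces. It therefore suffices to pass to the limit in \eqref{eq:star} for continuous $e,f,g$ bounded by $1$. Choose a bounded continuous $\tilde m(s,y)$ with $\int|m_f-\tilde m|\,d\lambda<\eps$. By Lemma~\ref{lem:dens}(i), the function $\Delta(s)=\|m_f(s,\cdot)-\tilde m(s,\cdot)\|_{L^1(\nu)}$ is bounded and continuous. Independence gives
\[
\int|m_f-\tilde m|\,d\lambda^{(n)}=\int\Delta\,d\lambda^{(n)}\to\int\Delta\,d\lambda<\eps .
\]
Also $\int e\tilde mg\,d\lambda^{(n)}\to\int e\tilde mg\,d\lambda$. Let $\eps\to0$. \eop

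\pf{Proof of Theorem~\ref{th:one}} We fix $\mu$ and omit it from the notation.

\emph{Step 1: compactification.} Embed $\A$ homeomorphically as a Borel subset of a compact metric space $\bar\A$, and fix $a^0\in\A$. For $a\notin\A$ put $c(x,a,b)=+\infty$ and $P(\cdot|x,a,b)=P(\cdot|x,a^0,b)$. The extended cost is lower semi-continuous. Indeed, a convergent sequence on which $c\le\gamma$ lies in one of the compact sets in the definition of $\mathbb{K}$-inf-compactness, and so does its limit. Playing $a^0$ in place of an action outside $\A$, while remembering the latter, never increases the cost. It is thus enough to prove the theorem for the extended game. Continuity of $P$ will be used only on $\X\times\A\times\B$.

\emph{Step 2: plans.} Let $\nu\in\P(\Y)$ be given by Lemma~\ref{lem:dens}(i). Let $\R$ be the set of laws $\rho$ of sequences $(u,a_0,y_1,a_1,\ldots)$, with $a_t\in\bar\A$, such that $u$ has its marginal law under $\mu$, and each $y_{t+1}$ has law $\nu$ and is independent of the preceding coordinates. This set is convex and weakly closed. It is tight, because each coordinate has either a fixed law or a compact range. Hence $\R$ is compact. A strategy $\pi$ that is fed independent observations with law $\nu$ generates an element of $\R$, called its \emph{plan}. By disintegration, every element of $\R$ is a plan.

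Fix $\pi$, with plan $\rho$, and $\sigma$. Suppose that the game is played until $(x_t,y_t,z_t)$ has been drawn, and that afterwards Player~1 is fed independent observations with law $\nu$. In this experiment, put $r_t=(a_t,y_{t+1},a_{t+1},\ldots)$, and let $\lambda_t$ be the law of $(h^2_t,x_t,r_t)$. Let $\hat\lambda_t$ be obtained from $\lambda_t$ by appending $b_t$ drawn from $\sigma_t(\cdot|h_t^2)$. Then
\begin{equation}\label{eq:rec}
C_T(\pi,\sigma)=\sum_{t<T}\alpha^t\int c\,d\hat\lambda_t,\qquad \lambda_0=\rho*\mu,\qquad \lambda_{t+1}=\hat\lambda_t*P .
\end{equation}
In the second formula, $\mu$ is regarded as a constant kernel with $\S_1=\V\times\X$ and $\S_2=\U$. In the third, $w=(h^2_t,b_t)$, $s=(x_t,a_t,b_t)$, $s_1=(x_{t+1},z_{t+1})$, $y=y_{t+1}$, and $r=r_{t+1}$.

To check the third formula, compare the experiments with indices $t$ and $t+1$. In both, the new draw is conditionally independent of $h^1_t$ given $(w,s)$, and $r_{t+1}$ is generated from $(h^1_t,a_t,y_{t+1})$ by the same kernel. Hence the conditional law of $r_{t+1}$ given $(w,s)$ and the new draw is the same function of $(w,s,y)$ in both.

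By \eqref{eq:star} and \eqref{eq:rec}, the cost depends on $\pi$ only through $\rho$, and it is affine in $\rho$. We write it as $C_T(\rho,\sigma)$.

\emph{Step 3: lower semi-continuity.} Let $t_0<N<\infty$. Consider pairs $(\rho^{(n)},\sigma^{(n)})$ and $(\rho,\sigma)$ such that $\hat\lambda^{(n)}_{t_0}\to\hat\lambda_{t_0}$ weakly, and such that $\sigma^{(n)}_t=\sigma_t$ is simple for $t_0<t<N$. We claim that
\begin{equation}\label{eq:lsc}
\liminf_{n\to\infty}\sum_{t=t_0}^{N-1}\alpha^t\int c\,d\hat\lambda^{(n)}_t\ \ge\ \sum_{t=t_0}^{N-1}\alpha^t\int c\,d\hat\lambda_t .
\end{equation}
After passing to a subsequence, we may assume that the sums on the left are bounded and converge. Suppose that $\hat\lambda^{(n)}_t\to\hat\lambda_t$ for some $t$ with $t_0\le t<N$. Then $\int c\,d\hat\lambda_t\le\liminf_n\int c\,d\hat\lambda_t^{(n)}<\infty$. Thus all these measures are concentrated on $\{a_t\in\A\}$, and by the portmanteau theorem they converge weakly as measures on this subspace. Lemma~\ref{lem:star} gives $\lambda^{(n)}_{t+1}\to\lambda_{t+1}$. If $t+1<N$, continuity of $\sigma_{t+1}$ gives $\hat\lambda^{(n)}_{t+1}\to\hat\lambda_{t+1}$. Induction on $t$ proves \eqref{eq:lsc}.

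By Lemma~\ref{lem:star}, $\lambda_0$ is continuous in $\rho$. So \eqref{eq:lsc} with $t_0=0$ shows that $C_N(\cdot,\sigma)$ is lower semi-continuous on $\R$ for every simple $\sigma$.

\emph{Step 4: simple strategies suffice against a fixed plan.} Let $N<\infty$ and $C_N(\rho,\sigma)>\gamma$. We replace $\sigma_{N-1},\ldots,\sigma_0$, in this order, with simple kernels, preserving the inequality. Suppose that the kernels after stage $t$ are already simple.

There are simple kernels $\sigma_t^{(n)}$ such that $\sigma_t^{(n)}(\cdot|h)\to\sigma_t(\cdot|h)$ weakly for almost all $h$ under the law of $h^2_t$. To construct them, first approximate the map $\sigma_t$ in probability by maps that take finitely many values, each a finitely supported measure. Then approximate the vectors of weights in $L^1$ by continuous functions, project onto the simplex, and pass to a subsequence.

Replacing $\sigma_t$ with $\sigma_t^{(n)}$ changes neither $\lambda_t$ nor the costs before stage $t$. Dominated convergence gives $\hat\lambda_t^{(n)}\to\hat\lambda_t$. By \eqref{eq:lsc}, the total cost exceeds $\gamma$ for large $n$, which completes the replacement. Together with monotone convergence, this shows that
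\begin{equation}\label{eq:sup}
\sup_\sigma C_T(\rho,\sigma)=\sup\{C_N(\rho,\sigma):\ N\le T,\ N<\infty,\ \sigma\mbox{ simple}\}.
\end{equation}

\emph{Step 5: minimax.} The function \eqref{eq:sup} is lower semi-continuous on $\R$, so it attains its minimum $\bar C$. This is the upper value. Let $\gamma<\bar C$ be real. Each $C_N(\cdot,\sigma)$ in \eqref{eq:sup} is nonnegative, convex, and lower semi-continuous. It is therefore the supremum of its continuous affine minorants. By compactness, there are finitely many such minorants $\ell_i\le C_{N_i}(\cdot,\sigma^i)$, $i=1,\ldots,k$, with $\max_i\ell_i>\gamma$ on $\R$.

The image of $\R$ under $(\ell_1,\ldots,\ell_k)$ is compact, convex, and disjoint from $(-\infty,\gamma]^k$. Strict separation gives a probability vector $(\theta_i)$ with $\sum_i\theta_i\ell_i>\gamma$ on $\R$. Let $\sigma$ be the mixture of the $\sigma^i$ with weights $\theta_i$, and let $N=\max_iN_i$. Since $c\ge0$,
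\[
C_T(\pi,\sigma)\ge C_N(\pi,\sigma)>\gamma\qquad\mbox{for all }\pi .
\]
This proves (i) and (ii). For $T=\infty$ it also shows that $C_N^*\ge\gamma$ for some finite $N$, which proves (iii). \eop

\pf{Proof of Theorem~\ref{th:conv}} (a) $\Rightarrow$ (b). The law of $\omega=(w,\tilde s_1,z)$ is weakly continuous in $(x,a,b)$. By Lemma~\ref{lem:dens}(ii), the kernel of $((\omega,s_1),y)$ given $\omega$ is semi-uniform Feller. By \eqref{eq:int}, $P$ is semi-uniform Feller for Player~1. The same holds for Player~2, and Corollary~\ref{cor:saddle} applies.

(b) $\Rightarrow$ (c) is immediate.

(c) $\Rightarrow$ (a). Suppose that (a) fails. After passing to a subsequence, we find $s^{(k)}\to s^{(\infty)}$ in $\S_3$, a continuous $f$ with $|f|\le1$, and $d>0$ such that the measures $m_k=\Psi_f(\cdot|s^{(k)})$ satisfy
\[
3d\le d_k:=\tfrac12\|m_k-m_\infty\|\le4d,\qquad k=1,2,\ldots .
\]
Put $d_\infty=0$. Let $\bar{\mathbb{N}}=\{1,2,\ldots,\infty\}$ be the one-point compactification of the positive integers. Take $\A=\B=\bar{\mathbb{N}}\times\{-1,1\}$ and $\W=\bar{\mathbb{N}}^2\times\{-1,0,1\}\times\{0,1\}$. After actions $a=(k,e)$ and $b=(l,\tilde e)$, let $w=(k,l,\theta,\zeta)$, where $\theta\in\{-1,1\}$ and $\zeta\in\{0,1\}$ are independent and uniform. Define
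\[
\phi(k,l,\theta,\zeta)=\begin{cases}s^{(k)},&\mbox{if }\theta=1\mbox{ and }(\zeta=1\mbox{ or }l<k),\\ s^{(\infty)},&\mbox{otherwise,}\end{cases}
\qquad \tilde\phi(k,l,\theta,\zeta)=\phi(l,k,\theta,\zeta).
\]
The map $\phi$ is locally constant at points with $k<\infty$. It is continuous at points with $k=\infty$ because $s^{(k)}\to s^{(\infty)}$. Let the cost be
\[
c=\theta\,\tilde e\,f(\tilde s_1)-\theta\,e\,f(s_1),
\]
where $\theta,s_1,\tilde s_1$ are read from the current state and $e,\tilde e$ from the current actions. Take $T=2$, $\alpha=1$, and a known initial state with $\theta=0$. In effect, the players name $k$ and $l$ at stage $0$ and choose signs at stage $1$.

Put $\chi(k,l)=1$ if $l<k$, and $\chi(k,l)=1/2$ otherwise. Condition on the actions at stage $0$, and let $\bar e(y)\in[-1,1]$ be the mean sign chosen by Player~1 at stage $1$. Then
\[
\E[\theta ef(s_1)]=\tfrac12\chi(k,l)\int\bar e\,d(m_k-m_\infty)\le\chi(k,l)\,d_k .
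\]
Equality holds for a choice of signs that depends only on $k$ and $y$. In the same way, $\E[\theta\tilde ef(\tilde s_1)]\le\chi(l,k)\,d_l$.

Fix a strategy of Player~2. Let Player~1 name a finite $k$ and choose the signs that give equality. The conditional cost given $l$ is at most $2d-3d=-d$ if $l<k$. It is at most $-3d/2$ if $l=\infty$, and at most $4d$ if $k\le l<\infty$. The probability of the last event tends to $0$ as $k\to\infty$. Hence the lower value is at most $-d$. By symmetry the upper value is at least $d$, so (c) fails. The same argument applies if all actions are announced. \eop

For the rest of the paper Assumption~\ref{as:two} is in force, and $\S:=\X\times\A\times\B$. We need three more lemmas.

\begin{lemma}\label{lem:dini}
Let $\{e_k\}$ be a uniformly bounded equicontinuous sequence of nonnegative functions on a Borel space, and let $e_k\to0$ pointwise. Then $\int e_k\,d\kappa\to0$ uniformly over $\kappa$ in any compact set of probability measures.
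\end{lemma}
\pf{Proof} Under weak convergence, integrals converge uniformly over uniformly bounded equicontinuous families \cite[Theorem~II.6.8]{Part}. Thus the functions $\kappa\mapsto\int e_k\,d\kappa$ are equicontinuous. They tend to $0$ pointwise, and hence uniformly on compact sets. \eop

For an information structure $\lambda$ on $\S$, consider $(s,u,v,x,y,z)$ with law $\lambda(ds,du,dv)P(dx,dy,dz|s)$. Let $\lambda P$ be the information structure on $\X$ with state $x$ and types $(u,y)$ and $(v,z)$. Fix refining sequences of finite Borel partitions of $\Y$ and of $\Z$ that generate the Borel $\sigma$-fields. Denote by $[y]_k$ and $[z]_k$ the cells of the $k$th partitions that contain $y$ and $z$.

\begin{lemma}\label{lem:suff}
Let $\K\subset\P(\S)$ be compact, let $f$ be bounded and continuous on $\X$, and let $l\ge1$. Then
\[
\lim_{k\to\infty}\ \sup_{\lambda,q}\ \E\Big|\E\big[f(x)q(v,[z]_l)\,\big|\,u,y\big]-\E\big[f(x)q(v,[z]_l)\,\big|\,u,[y]_k\big]\Big|=0,
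\]
where $\lambda$ ranges over information structures with prior in $\K$, and $q$ over Borel functions with values in $[0,1]$. The same holds with the players interchanged.
\end{lemma}
\pf{Proof} We may assume that $|f|\le1$. By summing over the cells $D$ of the $l$th partition, we may also assume that $q(v,[z]_l)=e(v){\bf1}_D(z)$ with $0\le e\le1$. Let $m=m_{f{\bf1}_D}$ and $m_1$ be the densities from Lemma~\ref{lem:dens}, and put
\[
M(u,y)=\int e(v)\,m(s,y)\,\lambda(ds,dv|u),\qquad M_1(u,y)=\int m_1(s,y)\,\lambda(ds|u).
\]
Then $M_1$ is the density of $(u,y)$ with respect to $\lambda(du)\nu(dy)$, and $|M|\le M_1$ almost everywhere. Let $\Pi_k$ be conditional expectation under $\nu$ given the $k$th partition. The two conditional expectations in the lemma are $M/M_1$ and $R=\Pi_kM/\Pi_kM_1$, where $0/0=0$. We have $|R|\le1$ and
\[
M-RM_1=(M-\Pi_kM)+R\,(\Pi_kM_1-M_1).
\]
So the expectation in the lemma, which equals $\iint|M-RM_1|\,\nu(dy)\lambda(du)$, is at most
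\[
\int\Big(\|m(s,\cdot)-\Pi_km(s,\cdot)\|_{L^1(\nu)}+\|m_1(s,\cdot)-\Pi_km_1(s,\cdot)\|_{L^1(\nu)}\Big)\lambda(ds).
\]
The integrands do not depend on $\lambda$ or $e$, and they are bounded by $4$. They are equicontinuous by Lemma~\ref{lem:dens}(i,iii), since each $\Pi_k$ is a contraction. They tend to $0$ by martingale convergence. Lemma~\ref{lem:dini} finishes the proof. \eop

We shall use the standard bound for multiplicative weights; cf.\ \cite{FS}. Let $L^1,\ldots,L^N\in[-1,1]^I$, and let $p^n\in\P(I)$ have coordinates proportional to $\exp(-N^{-1/2}\sum_{m<n}L^m_i)$. Then
\begin{equation}\label{eq:mw}
\frac1N\sum_{n=1}^N\langle p^n,L^n\rangle\le\min_i\frac1N\sum_{n=1}^NL^n_i+\frac{1+\log|I|}{\sqrt N}.
\end{equation}
Indeed, by Hoeffding's lemma, step $n$ increases the logarithm of the total weight by at most $-N^{-1/2}\langle p^n,L^n\rangle+1/(2N)$. The total weight starts at $|I|$ and is at least the weight of each index.

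A partition that nearly suffices for one player depends, in Lemma~\ref{lem:suff}, on the partition used by the other. Inequality \eqref{eq:mw} shows that a fixed number of alternating refinements is enough. This is the idea of the next lemma.

\begin{lemma}\label{lem:obs}
Let $g$ be a matrix on $\X$ with rows $I$ and columns $J$, let $\K\subset\P(\S)$ be compact, and let $\eps>0$. There is a matrix $H$ on $\S$, whose rows are Borel maps $\varphi:\Y\to I$, with the following properties:
\begin{itemize}
\item[{\rm(i)}] for every Borel space $\W$ and every Borel map $\psi:\W\times\Z\to J$, there is a Borel map $\ell$ from $\W$ to the columns of $H$ such that, for all $s$, $w$, and all rows $\varphi$,
\[
\int g(x,\varphi(y),\psi(w,z))\,P(dx,dy,dz|s)\le H(s,\varphi,\ell(w));
\]
\item[{\rm(ii)}] $\val(H,\lambda)\le\val(g,\lambda P)+\eps$ for all information structures $\lambda$ with prior in $\K$.
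\end{itemize}
\end{lemma}
\pf{Proof} Assume that $|g|\le1$. Put $\delta=\eps/4$, and choose $N$ so that the last term in \eqref{eq:mw} is at most $\delta$. For $\lambda$ with prior in $\K$, let $\Gamma(p,q)$ be the expected cost of rules $p(u,y)$ and $q(v,z)$ in the game $(g,\lambda P)$. We construct rules $p^n$ and $q^n$, and integers $k_n$ and $l_n$ that do not depend on $\lambda$, such that $p^n$ is a function of $(u,[y]_{k_n})$ and $q^n$ is a function of $(v,[z]_{l_n})$.

Let $k_1=1$, and let $p^1$ be uniform. Given $p^n$, put $W^n_j=\E[\sum_ig(x,i,j)p_i^n\,|\,v,z]$. By Lemma~\ref{lem:suff} there is $l_n$, the same for all $\lambda$, such that $\hat W^n=\E[W^n|v,[z]_{l_n}]$ satisfies $\E\max_j|W_j^n-\hat W^n_j|\le\delta$. Let $q^n$ select the first maximizer of $\hat W^n_j$. Then
\begin{equation}\label{eq:br}
\Gamma(p^n,q^n)=\E\max_j\hat W_j^n\ge\E\max_jW^n_j-\delta=\max_q\Gamma(p^n,q)-\delta .
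\end{equation}
Next put $L^n_i=\E[\sum_jg(x,i,j)q^n_j\,|\,u,y]$. By Lemma~\ref{lem:suff} there is $k_{n+1}\ge k_n$, the same for all $\lambda$, such that $\hat L^n=\E[L^n|u,[y]_{k_{n+1}}]$ satisfies $\E\max_i|L^n_i-\hat L_i^n|\le\delta$. Let $p^{n+1}$ be the multiplicative weights formed from $\hat L^1,\ldots,\hat L^n$.

Let $\bar p$ and $\bar q$ be the averages of the first $N$ rules. We have $\Gamma(p^n,q^n)=\E\langle p^n,\hat L^n\rangle$. Therefore \eqref{eq:br} and \eqref{eq:mw}, applied pointwise, give
\begin{equation}\label{eq:quant}
\begin{aligned}
\max_q\Gamma(\bar p,q)&\le\frac1N\sum_{n=1}^N\Gamma(p^n,q^n)+\delta\le\E\min_i\frac1N\sum_{n=1}^N\hat L_i^n+2\delta\\
&\le\min_p\Gamma(p,\bar q)+3\delta\le\val(g,\lambda P)+3\delta .
\end{aligned}
\end{equation}

The rows of $H$ will be all maps $\varphi:\Y\to I$ that are constant on the cells of partition number $k_N$. For a row $\varphi$ and a Borel map $\psi:\Z\to J$, put
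\[
F_{\varphi,\psi}(s)=\int g(x,\varphi(y),\psi(z))\,P(dx,dy,dz|s).
\]
Lemma~\ref{lem:dens}(iii), with the players interchanged, applies to the finitely many functions $g(x,i,j){\bf1}_E(y)$, where $E$ is a cell. It shows that the family $\{F_{\varphi,\psi}\}$ is equicontinuous.

Let $\{s^{(m)}\}$ be dense in $\S$. For $n\ge1$, classify the maps $\psi$ by the integers $\lfloor nF_{\varphi,\psi}(s^{(m)})\rfloor$, for all rows $\varphi$ and all $m\le n$. There are finitely many classes. Choose a representative of each class, denote by $\psi^*$ the representative of the class of $\psi$, and put
\[
e_n(s)=\sup_{\varphi,\psi}|F_{\varphi,\psi}(s)-F_{\varphi,\psi^*}(s)|.
\]
The sequence $\{e_n\}$ is uniformly bounded and equicontinuous, and $e_n(s^{(m)})\le1/n$ for $m\le n$. Hence $e_n\to0$ pointwise. By Lemma~\ref{lem:dini} we can fix $n$ such that $\int e_n\,d\kappa\le\delta$ for all $\kappa\in\K$. Take the representatives as columns, and set
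\[
H(s,\varphi,\psi^*)=F_{\varphi,\psi^*}(s)+e_n(s).
\]

Property (i) holds with $\ell(w)=\psi(w,\cdot)^*$. This map is Borel because the integers that define the class are Borel functions of $w$. To prove (ii), let Player~1 draw the values of $\varphi$ on the cells $E$ independently from $\bar p(u,E)$. A rule of Player~2 in the game $(H,\lambda)$ induces a rule $q$ in the game $(g,\lambda P)$, and the expected cost is $\Gamma(\bar p,q)+\int e_n\,d\lambda$. Now apply \eqref{eq:quant}. \eop

\pf{Proof of Theorem~\ref{th:two}} Let $T<\infty$. Call a matrix $g$ on $\X$ an \emph{upper matrix} for horizon $T$ if its rows are labelled by trees of depth $T$ of Player~1 and the following holds. For every type space $\V$ and every deterministic strategy $\sigma$ of Player~2, there is a Borel map $j$ from $\V$ to the columns such that, for all $x,i,v$, the expected cost of tree $i$ against $\sigma$, from state $x$ and type $v$, is at most $g(x,i,j(v))$.

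By drawing a tree according to an optimal rule in $(g,\mu)$, Player~1 keeps the cost at most $\val(g,\mu)$ against all deterministic strategies, and hence against all strategies. \emph{Lower matrices} are defined symmetrically, and give guarantees for Player~2. The theorem for finite $T$ thus follows from the next claim.

\medskip\noindent\emph{Claim. For every compact $\K\subset\P(\X)$ and every $\eps>0$, there are an upper matrix $g^+$ and a lower matrix $g^-$ for horizon $T$ such that $\val(g^+,\mu)\le\val(g^-,\mu)+\eps$ for all $\mu$ with prior in $\K$.}\medskip

For $T=0$, take zero matrices. Suppose that the claim holds for $T-1$. We prove it for $T$ with $5\eps$ in place of $\eps$.

\emph{Step 1: observations.} Let $\K_1\subset\P(\S)$ consist of the laws whose marginal on $\X$ lies in $\K$. This set is compact, because it is closed in $\P(\bar\X\times\A\times\B)$ for a metric compactification $\bar\X$ of $\X$. Let $\K_2\subset\P(\X)$ consist of the laws of the next state when the law of $s$ lies in $\K_1$. It is compact by weak continuity of $P$. Let $g^\pm$ satisfy the claim for $T-1$, $\K_2$, and $\eps$.

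Apply Lemma~\ref{lem:obs} to $g^+$ and $\K_1$. Apply it also to $g^-$, with the players interchanged and the inequalities reversed. Denote the resulting matrices by $H_0^\pm$, and put $H^\pm=c+\alpha H_0^\pm$. For $\lambda$ with prior in $\K_1$,
\[
\val(H_0^+,\lambda)\le\val(g^+,\lambda P)+\eps\le\val(g^-,\lambda P)+2\eps\le\val(H_0^-,\lambda)+3\eps .
\]
Since $c$ depends only on $s$ and $\alpha\le1$, it follows that
\begin{equation}\label{eq:H}
\val(H^+,\lambda)\le\val(H^-,\lambda)+3\eps .
\end{equation}

\emph{Step 2: actions.} For $\delta>0$, let $e_\delta(x)$ be the largest change of an entry of $H^+$ or $H^-$ at $(x,a,b)$, over all $a$ and $b$, when each of $a',a'',b',b''$ moves by at most $\delta$. Since $\A$ and $\B$ are compact, $e_\delta$ is bounded and continuous, and $e_\delta\downarrow0$ as $\delta\downarrow0$. By Dini's theorem on $\K$, we can fix $\delta$ such that $\int e_\delta\,d\kappa\le\eps$ for all $\kappa\in\K$. Choose finite $\delta$-nets $\hat\A',\hat\A'',\hat\B',\hat\B''$. A hat over an action denotes its componentwise Borel rounding to these nets.

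Define matrices $G^\pm$ on $\X$ as follows. A row is a pair $(a,\iota)$, where $a\in\hat\A'\times\hat\A''$ and $\iota$ maps $\hat\B'$ to the rows of $H^\pm$. A column is a pair $(b,\tau)$, where $b\in\hat\B'\times\hat\B''$ and $\tau$ maps $\hat\A'$ to the columns of $H^\pm$. The entry is
\[
G^\pm\big(x,(a,\iota),(b,\tau)\big)=H^\pm\big((x,a,b),\iota(b'),\tau(a')\big).
\]

We check that $G^++e_\delta$ is an upper matrix for horizon $T$. The tree of row $(a,\iota)$ plays $a$. After observing $(b',y)$, it continues with the tree of row $\varphi(y)$ of $g^+$, where $\varphi=\iota(\hat b')$.

Let $\sigma$ be deterministic, with first action $b(v)$. Its continuation is a deterministic strategy with type $(v,a',z)$. Since $g^+$ is an upper matrix, the continuation costs are bounded by a Borel choice $j(v,a',z)$ of its columns. Lemma~\ref{lem:obs}(i), with $w=(v,a')$, turns this choice into a Borel choice $\ell(v,a')$ of columns of $H^+$. The cost of the tree $(a,\iota)$ is therefore at most
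\[
H^+\big((x,a,b(v)),\iota(\hat b'(v)),\ell(v,a')\big)\le G^+\big(x,(a,\iota),(\hat b(v),\ell(v,\cdot))\big)+e_\delta(x),
\]
where $\ell(v,\cdot)$ is restricted to $\hat\A'$. This is the required bound. Symmetrically, $G^--e_\delta$ is a lower matrix.

\emph{Step 3: comparison.} Let $\mu$ have its prior in $\K$. Let Player~1 draw $(a,\iota)$ by an optimal rule in $(G^-,\mu)$, and let Player~2 draw $(b,\tau)$ by an optimal rule in $(G^+,\mu)$. Let $\lambda$ be the information structure on $\S$ with state $(x,a,b)$ and types $(u,a,\iota,b')$ and $(v,b,\tau,a')$. Its prior is in $\K_1$.

In the game $(H^+,\lambda)$, let Player~2 choose the column $\tau(a')$, and let $p(u,a,\iota,b')$ be any rule of Player~1. The same expected cost arises in $(G^+,\mu)$ when Player~2 uses the optimal rule and Player~1 acts as follows: draw $(a,\iota)$ as above, draw $\tilde\iota(b')$ from $p(u,a,\iota,b')$ independently for each $b'\in\hat\B'$, and choose the row $(a,\tilde\iota)$. This cost is at least $\val(G^+,\mu)$. Hence $\val(G^+,\mu)\le\val(H^+,\lambda)$. Symmetrically, $\val(H^-,\lambda)\le\val(G^-,\mu)$. By \eqref{eq:H},
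\[
\val(G^++e_\delta,\mu)\le\val(G^--e_\delta,\mu)+5\eps .
\]
This proves the claim.

If $T=\infty$, then $\alpha<1$ and $|C_\infty-C_N|\le\alpha^N\sup|c|/(1-\alpha)$ for all information structures and strategies. All assertions follow from those for a sufficiently large finite horizon $N$. \eop

\pf{Proof of Theorem~\ref{th:belief}} (i) The priors of $\mu^{(k)}$, $k=1,2,\ldots$, and of $\mu$ form a compact set. By Theorem~\ref{th:two}(i), it suffices to prove that $\val(g,\mu^{(k)})\to\val(g,\mu)$ for each matrix $g$ with $|g|\le1$.

Fix $N$. For an arbitrary information structure $\mu$, let both players use multiplicative weights $p^n$ and $q^n$, with the respective loss vectors
\[
L^n_i=\E\Big[\sum_jg(x_0,i,j)q^n_j\,\Big|\,u\Big],\qquad \tilde L^n_j=-\E\Big[\sum_ig(x_0,i,j)p_i^n\,\Big|\,v\Big].
\]
By induction, $p^n$ and $q^n$ are continuous functions of $\beta^1_{n-1}$ and $\beta^2_{n-1}$ respectively, and these functions do not depend on $\mu$. Indeed, $L^n_i$ is the integral of a fixed bounded continuous function on $\X\times\M_{n-1}$ with respect to the last component of $\beta^1_n$, and similarly for $\tilde L^n_j$. Hence
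\[
\Gamma_N(\mu):=\frac1N\sum_{n=1}^N\E\sum_{i,j}g(x_0,i,j)\,p^n_i\,q^n_j
\]
is the integral of a fixed bounded continuous function with respect to $\Theta(\mu)$.

Take expectations in \eqref{eq:mw} for Player~1. The first term on the right becomes the cost of a best reply to the average of the $q^n$, which is at most $\val(g,\mu)$. The symmetric bound holds for Player~2. Thus
\[
|\Gamma_N(\mu)-\val(g,\mu)|\le\frac{1+\log\max(|I|,|J|)}{\sqrt N}
\]
for all $\mu$. Letting first $k\to\infty$ and then $N\to\infty$ proves (i).

(ii) Denote the expression in braces by $\Phi(p,q)$. An $\eps$-optimal strategy of Player~1 consists of a kernel $p$ for stage $0$ and a strategy $\tilde\pi$ for the continuation game. For every $q$ and every continuation strategy $\tilde\sigma$,
\[
c(\mu,p,q)+\alpha C_{T-1}(\mu^{p,q},\tilde\pi,\tilde\sigma)\le C^*_T(\mu)+\eps .
\]
Taking the supremum over $\tilde\sigma$ gives $\Phi(p,q)\le C_T^*(\mu)+\eps$. Hence $\inf_p\sup_q\Phi\le C_T^*(\mu)$. Symmetrically, $C_T^*(\mu)\le\sup_q\inf_p\Phi$. Since $\sup_q\inf_p\Phi\le\inf_p\sup_q\Phi$, the three numbers coincide. \eop

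\end{document}
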